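# Statistical Limits of Perturbing the Cosine Router: How Many Experts Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2025) studied mixtures of experts whose cosine router is perturbed by adding a constant to each of its two norms, and reported polynomial rates for estimating a fixed number of experts. We determine how far such rates extend when the number of experts grows. With $n$ samples and tokens in $\mathbb R^d$, the largest number of experts that can be estimated consistently is asymptotic to

$$\frac1{d!}\Big(\frac{\log n}{2\log\log n}\Big)^{d}\ \text{ if both norms are perturbed,}\qquad \frac2{(d-1)!}\Big(\frac{\log n}{2\log\log n}\Big)^{d-1}\ \text{ otherwise.}$$

The lower bound holds around every ground truth, for every estimator, and for every expert family closed under rescaling. Least squares attains it, including the leading constant, on a family of ReLU experts. Below the threshold we also find the best exponent of the rate. In particular, with $(\log n)^{d-1}$ experts the vanilla router admits no consistent estimator, while the perturbed router can reach the rate $n^{-1/2+o(1)}$. Finally, we show that learning $k$ experts from polynomially many samples needs an inverse temperature of order $k^{2/d}$ with the perturbation and $k^{2/(d-1)}$ without it, up to a logarithm.

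## 1 Introduction

A mixture of experts (MoE) averages several predictors with input-dependent weights chosen by a router (Jacobs et al., 1991). Much of its appeal is that it can be scaled by adding experts (Shazeer et al., 2017). The cosine router of Chi et al. (2022) normalizes the token and the expert embedding before taking their inner product. Nguyen et al. (2025) analyzed a perturbed version, in which a positive constant is added to each norm. For ReLU and polynomial experts they state the expert estimation rate $\sqrt{\log(n)/n}$ when the number of experts is known. They also argue that the vanilla router may have only logarithmic rates.

That analysis belongs to a line of work in which the number $k$ of experts is fixed. Nguyen et al. (2023) treated Gaussian MoE with softmax gates, and Nguyen et al. (2024) treated least squares with a linear router. Zhang and Zhang (2026) determined the algebraic exponents that govern over-specified Gaussian models. Nguyen et al. (2026) obtained the upper bound $\Delta^{-(2k-2)}\sqrt{\log(n)/n}$ for Gaussian MoE with analytic experts at separation $\Delta$, again for fixed $k$. For prediction, the dependence on $k$ is known to be mild: the squared error is of order $k/n$ up to logarithms (Ghosh et al., 2026).

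For ordinary Gaussian mixtures, moment matching shows that recovering the components can be far harder than estimating the density (Heinrich and Kahn, 2018; Wu and Yang, 2020). The closest precedent for our lower bound is Anderson et al. (2014), who found exponentially close mixtures supported on generic points in low dimension. To our knowledge, no earlier result gives the sharp dependence on $k$ of expert estimation under a cosine router.

**Problem setting.** Fix $d\ge2$ and $\tau_1,\tau_2\ge0$. We observe $n\ge2$ independent copies of $(X,Y)$, where $X\sim\mu$ and $Y\mid X\sim\mathcal N(g_G(X),\sigma^2)$. In terms of the router parameters $(\beta_{0i},\beta_{1i})$ of Nguyen et al. (2025), put

$$z(x)=\frac{x}{\|x\|+\tau_2},\qquad \theta_i=\frac{\beta_{1i}}{\|\beta_{1i}\|+\tau_1},\qquad w_i=e^{\beta_{0i}}.$$

A model with $k\ge2$ experts is a tuple $G=(w_i,\theta_i,h_i)_{i\in[k]}$. Its regression function is

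$$g_G=\sum_{i=1}^k\pi_ih_i,\qquad \pi_i=\frac{w_ie^{\lambda\theta_i^\top z}}{Z},\qquad Z=\sum_{j=1}^kw_je^{\lambda\theta_j^\top z}.\tag{1}$$

The vanilla router has $\tau_1=\tau_2=0$, and the perturbed router has $\tau_1\tau_2>0$. As in that paper, the inverse temperature is $\lambda=1$. We let it vary only in Theorem 3. The number $k$ is known, and the expert loss is

$$\mathcal L_1(G,G')=\min_{\varsigma}\max_{i\in[k]}\|h_{\varsigma(i)}-h_i'\|_{L^2(\mu)},$$

where $\varsigma$ ranges over the permutations of $[k]$.

**Risk around a ground truth.** The *orbit* $\mathcal O(G)$ consists of the models

$$G^s=\Big((1+s_i)w_i,\ \theta_i,\ \frac{h_i}{1+s_i}\Big)_{i\in[k]},\qquad s\in[-\tfrac12,\tfrac12]^k.$$

We measure the difficulty of a ground truth $G_*$ by

$$\mathcal R_n(G_*)=\inf_{\overline G_n}\ \sup_{G\in\mathcal O(G_*)}\mathbb E_G\,\mathcal L_1(\overline G_n,G).$$

The estimator $\overline G_n$ may depend on $G_*$. It therefore knows every embedding, and it knows every expert up to a scalar. A lower bound on $\mathcal R_n(G_*)$ applies to any model class that contains the orbit. Linear, polynomial and ReLU experts are closed under positive rescaling, and so are all networks with a linear output layer.

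**Universal assumptions.** We assume throughout:

*(A.1)* $\mu(\{0\})=0$.

*(A.2)* The true experts satisfy $|h_i^*|\le B$ almost everywhere and $\|h_i^*\|_{L^2(\mu)}\ge r>0$.

**Technical challenges.** The numerator $g_GZ$ is constant along an orbit, so the scale of an expert can be learned only through the denominator $Z$. This leads to the lower bound. The harder task is to show that nothing worse happens when all parameters are unknown. The usual argument by compactness and Fatou's lemma gives no control in $k$. Its linear independence hypothesis also fails for ReLU experts, because $\eta^\top\partial_\eta h(x,\eta)=h(x,\eta)$. We instead recover the numerator from finitely many derivatives at points where two ReLU kinks cross. This loses only a polynomial factor in $k$.

**Main contributions.** Table 1 summarizes the results.

**1. Lower bound.** Around every ground truth, the sample size must be super-polynomial in $k$ (Theorem 1).

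**2. Matching upper bound.** We prove a global inverse inequality for ReLU experts with explicit dependence on $k$ (Theorem 2). It yields the exact threshold and the best exponent below it (Corollary 1).

**3. Temperature.** We determine, up to a logarithm, the inverse temperature at which this obstruction disappears (Theorem 3).

*Table 1: Limits of expert estimation at the most favorable ground truth.*

| Router | Log sample size for $k$ experts | Experts learnable from $n$ samples | $\lambda$ needed if $n=\mathrm{poly}(k)$ |
|---|---|---|---|
| Vanilla, or one norm perturbed | $\asymp k^{1/(d-1)}\log k$ | $\sim\frac{2}{(d-1)!}\big(\frac{\log n}{2\log\log n}\big)^{d-1}$ | $\gtrsim k^{2/(d-1)}/\log k$ |
| Both norms perturbed | $\asymp k^{1/d}\log k$ | $\sim\frac{1}{d!}\big(\frac{\log n}{2\log\log n}\big)^{d}$ | $\gtrsim k^{2/d}/\log k$ |

**Outline.** Sections 2 and 3 state the lower and upper bounds. Section 4 discusses router design and temperature, and Section 5 concludes. The appendices contain all proofs.

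**Notations.** We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$. Positive constants $c,C,k_0$ depend only on $d,\tau_1,\tau_2,\sigma$ and the radius $R$ of Section 3, and may change between occurrences. For a set $A$, the norm $L^2(A)$ refers to Lebesgue measure, or to normalized surface measure if $A\subset\mathbb S^{d-1}$.

## 2 Lower Bound for Cosine Router Mixture of Experts

If $\tau_1=0$, the embeddings $\theta_i$ lie on the unit sphere. If $\tau_2=0$, the normalized tokens $z(x)$ do. Accordingly, let $N_j$ be the dimension of the space of polynomials of degree at most $j$ on $\mathbb R^d$ when $\tau_1\tau_2>0$, and on $\mathbb S^{d-1}$ otherwise. Then $N_j\sim\kappa j^D$, where

$$\begin{aligned}
N_j&=\tbinom{j+d}{d},& D&=d,&\kappa&=1/d!&&\text{if }\tau_1\tau_2>0,\\
N_j&=\tbinom{j+d-1}{d-1}+\tbinom{j+d-2}{d-1},& D&=d-1,&\kappa&=2/(d-1)!&&\text{if }\tau_1\tau_2=0.
\end{aligned}$$

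Define $m=m(k)$ by $N_{m-1}<k\le N_m$. Thus $m\sim(k/\kappa)^{1/D}$ and $m\le k\le(m+1)^d$.

**Theorem 1.** *Every ground truth $G_*$ with $k$ experts satisfies*

$$\mathcal R_n(G_*)\ge\frac{r}{16k}\min\Big\{1,\frac{\sigma\,m!}{eB\sqrt n}\Big\}.\tag{2}$$

*Moreover, for every $j\ge1$ with $eB\sqrt n\le\sigma j!$,*

$$\mathcal R_n(G_*)\ge\frac r{12}\Big(1-\frac{N_{j-1}}k\Big).\tag{3}$$

The proof is in Appendix A. The theorem has two consequences.

**(i) Hidden constants.** Suppose a risk bound $C_*\sqrt{\log(n)/n}$ holds on the orbit for all $n$. Taking $n\asymp m!^2$ in (2) gives $C_*\ge m!/\mathrm{poly}(k)$.

**(ii) No favorable instances.** The bounds hold however well the experts are separated and wherever the embeddings are placed. Enlarging the range of $\beta_{1i}$ does not help, since $\|\theta_i\|\le1$ always.

## 3 Matching Upper Bound for ReLU Experts

In this section $\mu$ is uniform on $[-1,1]^d$. The experts are $h_i=(\ell_i)_+$, where $\ell_i(x)=a_i^\top x+b_i$ and $\eta_i=(a_i,b_i)$. These are the design and the experts in the simulations of Nguyen et al. (2025).

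**Least squares estimation.** Define a set of embeddings by

$$\mathbb K=\begin{cases}\{\|\theta\|\le1/2\}&\text{if }\tau_1\tau_2>0,\\ \{\|\theta\|=1/2\}&\text{if }\tau_1>0=\tau_2,\\ \{\|\theta\|=1\}&\text{if }\tau_1=0.\end{cases}$$

Fix $R\ge3$ and any compact set of admissible embeddings that contains $\mathbb K$. Let $\mathcal E_k$ be the class of models with embeddings in that set, $|\log w_i|\le R$ and $\|\eta_i\|\le R$. Let $\widehat G_n$ minimize the sum of squared residuals over all of $\mathcal E_k$.

A common shift of the logits does not change the softmax. We therefore use the parameter loss

$$\mathcal L_2(G,G_*)=\min_{\varsigma}\min_{v_0\in\mathbb R,\,v\in\mathbb R^d}\max_{i\in[k]}\Big\{\Big|\log\frac{w_{\varsigma(i)}}{w_i^*}-v_0\Big|+\|\theta_{\varsigma(i)}-\theta_i^*-v\|+\|\eta_{\varsigma(i)}-\eta_i^*\|\Big\}.$$

It satisfies $\mathcal L_1\le\mathcal L_2$.

**Example.** Take $k-1$ parallel kinks and one kink that crosses them:

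$$u_i(x)=x_1-t_i,\quad t_i=\frac12+\frac{i}{4k}\quad(i<k),\qquad u_k(x)=x_2-\frac12.\tag{4}$$

Given embeddings $\theta_i^*$, put $G_\circ=(1,\theta_i^*,(u_i)_+)_{i\in[k]}$. This model satisfies (A.2) with $B=1/2$ and $r=1/20$.

**Theorem 2.** *For every $k\ge k_0$ there are $\theta_1^*,\dots,\theta_k^*\in\mathbb K$ such that, for all $G_*\in\mathcal O(G_\circ)$ and $G\in\mathcal E_k$,*

$$\mathcal L_2(G,G_*)\le C^m\,m!\,\|g_G-g_{G_*}\|_{L^2(\mu)},\qquad \mathbb E_{G_*}\mathcal L_2(\widehat G_n,G_*)\le C^m\,m!\sqrt{\frac{\log n}{n}}.$$

*If $\tau_1\tau_2>0$ and the $\theta_i^*$ are instead independent and uniform on $\mathbb K$, then with probability at least $1-1/k$ both bounds hold with $m!^{2d+1}$ in place of $m!$.*

The proof is in Appendix B. Since $\log C^m=o(\log m!)$, Theorems 1 and 2 determine the threshold together with its leading constant.

**Corollary 1.** *Let $K_n=\kappa\big(\frac{\log n}{2\log\log n}\big)^D$. Suppose that $k=k_n\to\infty$ and $k_n/K_n\to\gamma\in[0,\infty]$, with $B$ and $r$ fixed.*

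*(a) If $\gamma>1$, every sequence of ground truths has $\liminf_n\mathcal R_n(G_*)\ge\frac r{12}(1-1/\gamma)$.*

*(b) If $\gamma<1$, every sequence of ground truths has*

$$\mathcal R_n(G_*)\ge n^{-(1-\gamma^{1/D})/2+o(1)}.$$

*For the embeddings constructed in Theorem 2, $\widehat G_n$ attains this rate uniformly on $\mathcal O(G_\circ)$.*

**(i) Few experts.** For fixed $k\ge k_0$, Theorem 2 gives the expert rate $\sqrt{\log(n)/n}$ under the vanilla router too. This is compatible with the lower bounds of Nguyen et al. (2025). Their construction changes only the length of one $\beta_{1i}$, which affects neither the vanilla gates nor the experts.

**(ii) Many experts.** Take $k=\lceil(\log n)^{d-1}\rceil$. The vanilla router has $\gamma=\infty$, so its risk stays bounded away from zero around every ground truth. The perturbed router has $\gamma=0$, and least squares attains $n^{-1/2+o(1)}$ for the experts (4), even with random embeddings. This separation does not depend on how the router is parametrized.

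## 4 Practical Implications

**1. Router design.** Perturbation raises the effective dimension from $d-1$ to $d$, and only when both norms are perturbed. The fixed positive values of $\tau_1,\tau_2$ do not affect even the leading constant of $K_n$.

**2. Temperature.** Implementations usually multiply the cosine scores by an inverse temperature $\lambda$. The next theorem shows how it must grow with $k$.

**Theorem 3.** *Let $\lambda\ge1$ in (1), and put $H=\log\big(ek(1+B\sqrt n/\sigma)\big)$.*

*(a) There is a constant $C_d$, depending only on $d$, such that every ground truth with*

$$k\ge C_d\,\big(H(\lambda+H)\big)^{D/2}$$

*has $\mathcal R_n(G_*)\ge r/24$.*

*(b) If $\mu$ is uniform on $[-1,1]^d$ and $\lambda\ge Ck^{2/D}$, there is a ground truth with the experts $(u_i)_+$ for which $\mathcal R_n(G_*)\le Ck\sqrt{\log(n)/n}$.*

The proof is in Appendix C. If $n$ is polynomial in $k$, then $H\asymp\log k$, and consistency requires $\lambda\gtrsim k^{2/D}/\log k$ whatever the biases are. Part (b) shows that this is sharp for $\mathcal R_n$ up to the logarithm.

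The proof of (a) also covers the linear router, with $D=d$ and $\lambda=\max_i\|\beta_{1i}\|\sup\|x\|$. A linear router can increase this quantity by growing its embeddings, whereas a cosine router cannot.

## 5 Conclusion

A cosine router at unit temperature supports the estimation of only polylogarithmically many experts. Perturbing both norms multiplies that number by a factor asymptotic to $\log n/(4d\log\log n)$. No estimator and no choice of ground truth can improve on this.

The analysis has several limitations. The dimension and the perturbations are fixed, and routing is dense. The lower bounds need rescalable experts, so they do not cover a $\tanh$ unit without an output weight. Theorem 2 concerns the kinks (4), and other ground truths may be harder. Finally, Theorem 3(b) is a statement about the orbit only. We do not prove a polynomial bound at growing $\lambda$ when all parameters are unknown.

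## A Proof of the Lower Bound

We first show that the experts cannot be recovered if the gate vectors $\pi^*(x)\in\mathbb R^k$ lie close to a proper subspace. This lemma holds for every $\lambda$.

**Lemma 1.** *Suppose that $\pi^*(x)$ is within $\ell^1$-distance $\epsilon$ of a subspace $V\subset\mathbb R^k$ for every $x\ne0$, and that $\dim V\le N<k$. Then*

$$\mathcal R_n(G_*)\ge\frac r{16k}\min\Big\{1,\frac{\sigma}{B\epsilon\sqrt n}\Big\}.$$

*If $B\epsilon\sqrt n\le\sigma$, then also $\mathcal R_n(G_*)\ge\frac r{12}(1-N/k)$.*

*Proof.* Let $s$ be an extreme point of $V^\perp\cap[-1,1]^k$. At least $k-N$ of its coordinates equal $\pm1$. Otherwise, some nonzero vector of $V^\perp$ would be supported on the remaining coordinates, contradicting extremality. After changing sign if necessary, $s_{i_0}=-1$ for some $i_0$.

Put $G_t=G_*^{ts}$ for $|t|\le t_0:=\frac12\min\{1,\sigma/(B\epsilon\sqrt n)\}$. Since $|s^\top\pi^*|\le\min\{1,\epsilon\}$,

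$$g_{G_t}=\frac{g_{G_*}}{1+t\,s^\top\pi^*},\qquad |g_{G_t}-g_{G_*}|\le2B|t|\epsilon.\tag{5}$$

The Kullback–Leibler divergence between the two sample laws is at most $2nB^2t^2\epsilon^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. As $\mathcal L_1$ is a pseudometric, Le Cam's two-point bound gives

$$\mathcal R_n(G_*)\ge\tfrac14\mathcal L_1(G_t,G_*)\qquad(|t|\le t_0).$$

Write $r_i=\|h_i^*\|_{L^2(\mu)}$. As $t$ runs over $[0,t_0]$, the norm $r_{i_0}/(1-t)$ of expert $i_0$ sweeps an interval of length at least $rt_0$. Some point of this interval is at distance at least $rt_0/(2k)$ from all of $r_1,\dots,r_k$. At the corresponding $t$ we have $\mathcal L_1(G_t,G_*)\ge rt_0/(2k)$. This proves the first claim.

For the second claim, $t_0=1/2$. The mean norm $\Phi(G)=k^{-1}\sum_i\|h_i\|_{L^2(\mu)}$ is 1-Lipschitz for $\mathcal L_1$, and

$$\Phi(G_{1/2})+\Phi(G_{-1/2})-2\Phi(G_*)=\frac1k\sum_ir_i\Big(\frac{2}{1-s_i^2/4}-2\Big)\ge\frac{2r}3\Big(1-\frac Nk\Big).$$

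Hence one of $G_{\pm1/2}$ is at distance at least $\frac r3(1-N/k)$ from $G_*$. ∎

**Proof of Theorem 1.** Let $T$ be the Taylor polynomial of $\exp$ at $0$ of degree $j-1$. For $|u|\le1$ we have $|e^u-T(u)|\le(e/j!)\,e^u$. Thus $\pi^*(x)$ is within $\ell^1$-distance $e/j!$ of

$$V=\operatorname{span}\big\{\big(w_i^*\,T(\theta_i^{*\top}z(x'))\big)_{i\in[k]}:x'\ne0\big\}.$$

Each spanning vector has the form $(w_i^*P(\theta_i^*))_i$ with $\deg P\le j-1$. This gives $\dim V\le N_{j-1}$ when $\tau_1\tau_2>0$ or $\tau_1=0$. When $\tau_2=0$, the spanning vectors are values of a single $\mathbb R^k$-valued polynomial of degree at most $j-1$ on the unit sphere, so the same bound holds.

Lemma 1 now gives (2) with $j=m$. It gives (3) when $N_{j-1}<k$, and (3) is trivial otherwise. ∎

## B Proof of the Upper Bound

Put $Q=[1/4,1]^d$ and $Q_+=[4/5,1]^d$. The conditioning of the denominator is measured by

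$$\nu=\min_{\|s\|_\infty=1}\Big\|\sum_{i=1}^ks_i\,e^{\theta_i^{*\top}z}\Big\|_{L^2(Q_+)}\le e.$$

### B.1 Reduction to the Denominator

**Proposition 1.** *Let $k\ge k_0$, and let $\theta_1^*,\dots,\theta_k^*\in\mathbb K$ satisfy $\nu\ge e^{-k^2/2}$. Then, for all $G_*\in\mathcal O(G_\circ)$ and $G\in\mathcal E_k$,*

$$\mathcal L_2(G,G_*)\le k^C\nu^{-1}\|g_G-g_{G_*}\|_{L^2(\mu)}.$$

Identifying ReLU units from their kinks is a standard idea (see, e.g., Rolnick and Kording, 2020). We need a stable version in the presence of unknown gates.

*Proof.* Write $\epsilon=\|g_G-g_{G_*}\|_{L^2(\mu)}$. Since $\mathcal L_2\le C$ and $\nu\le e$, we may assume

$$\epsilon\le k^{-4d-10}.\tag{6}$$

Each $\ell_i^*$ is a multiple of $u_i$ by a factor in $[2/3,2]$. On $Q$, all true and fitted gates lie in $[c/k,C/k]$. The derivatives of their logarithms of orders one to three are bounded by $C$.

The map $z$ extends holomorphically to a complex neighborhood $\Omega$ of $Q$ of radius $c$, on which $\|z\|\le2$ and $\|\operatorname{Im}z\|\le1$. For any positive weights and any embeddings in the unit ball, $\operatorname{Re}Z\ge\cos(1)\sum_jw_j|e^{\theta_j^\top z}|$ on $\Omega$. The gates are therefore holomorphic there, and

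$$\sum_j|\pi_j|\le2\quad\text{on }\Omega.\tag{7}$$

**Step 1: Matching the kinks.** Let $\rho=k^{-8}$. Call a fitted expert *steep* if $\|a_j\|\ge\rho$, and in that case put $\bar\ell_j=\ell_j/\|a_j\|$. Let $P_i$ be the part of the hyperplane $\{u_i=0\}$ on which the other $d-1$ coordinates lie in $[0.3,0.4]$.

We claim that every $p\in P_i$ satisfies $|\bar\ell_j(p)|\le\rho$ for some steep $j$. Suppose not, and consider the ball of radius $\rho$ about $p$. On this ball each steep expert is affine, and each other expert is within $\rho^2$ of a constant. By (7) and Cauchy's estimates, $g_G$ is within $C\rho^2$ of an affine function there.

The ball meets only the $i$-th true kink. So on it $g_{G_*}$ is within $C\rho^2$ of an affine function plus $\pi_i^*(p)(\ell_i^*)_+$. By scaling, the $L^2$ distance on the ball from $(u_i)_+$ to the affine functions is $c\rho^{1+d/2}$. Hence

$$\epsilon\ge\rho^{d/2}(c\rho/k-C\rho^2)\ge ck^{-4d-9}.$$

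This contradicts (6) and proves the claim.

Consequently, some steep $j$ has $|\bar\ell_j|\le\rho$ on at least a fraction $1/k$ of $P_i$. By Fubini's theorem, each coordinate derivative of $\bar\ell_j$ along $P_i$ is at most $20k\rho$ in absolute value. The gradient of $\bar\ell_j$ is a unit vector, so $\bar\ell_j$ is within $Ck^{-7}$ of $u_i$ or of $-u_i$, uniformly on $Q$.

The second case is impossible. On $[0.3,0.4]^d$ we have $g_{G_*}=0$, while nonnegativity of the experts would give $g_G\ge c\rho/k$, contradicting (6).

Distinct $u_i$ differ by at least $1/(4k)$ in the supremum norm on $Q$. The map $i\mapsto j$ is thus injective, and hence bijective. After relabeling,

$$\sup_Q|\bar\ell_i-u_i|\le Ck^{-7}\qquad(i\in[k]).\tag{8}$$

**Step 2: Derivatives at the crossings.** Let $L\ge\mathcal L_2(G,G_*)$ be the loss computed with this labeling, and put

$$\xi=\epsilon+e^{-k^2}L.$$

Write $A\preceq A'$ for $A\le k^CA'$. Call a function *$q$-flat at $p$* if its derivatives of orders $0,\dots,q$ at $p$ are $\preceq\xi$ in absolute value. For $S\subset[k]$, set

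$$F_S=\sum_{j\in S}(\pi_j\ell_j-\pi_j^*\ell_j^*).$$

We first check that $|F_S|\le CL$ on $\Omega$. Interpolate linearly between the true and the fitted values of $(\log w_j,\theta_j)$. Along this path,

$$\dot\pi_j=\pi_j\Big(\delta_j-\sum_l\pi_l\delta_l\Big),\qquad \delta_j=\log(w_j/w_j^*)-v_0+(\theta_j-\theta_j^*-v)^\top z,$$

for any $v_0,v$. The optimal $v_0,v$ give $|\delta_j|\le2L$. Then (7) yields $\sum_j|\pi_j-\pi_j^*|\le CL$, and the bound on $F_S$ follows.

Fix $i<k$, and let $p_i=(t_i,\frac12,\dots,\frac12)$. This point lies on kinks $i$ and $k$. For each choice of signs, consider the cube

$$I=p_i+\prod_{l=1}^d\pm\big[k^{-6},\,k^{-6}+\tfrac1{10k}\big]\subset Q.$$

On $I$ we have $|u_j|\ge k^{-6}$ for all $j$. By (8), $\ell_j$ and $\ell_j^*$ have the same constant sign there. Hence $g_G-g_{G_*}=F_S$ on $I$, where $S$ is the set of active true experts. The sets $[i-1]$, $[i-1]\cup\{i\}$ and $[i-1]\cup\{k\}$ all arise in this way.

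Let $T$ be the Taylor polynomial of $F_S$ at $p_i$ of degree $M=k^2$. Points of $I$ are within $C/k$ of $p_i$, so Cauchy's estimates give $|F_S-T|\le Ce^{-M}L$ on $I$. Therefore $\|T\|_{L^2(I)}\le C\xi$.

When $I$ is rescaled to $[-1,1]^d$, the coordinates of $p_i$ have absolute value $1+20k^{-5}\le1+M^{-2}$. Lemma 4(b) shows that $T$, and hence $F_S$, is 3-flat at $p_i$. Taking differences between the three sets above, we obtain

$$\pi_j\ell_j-\pi_j^*\ell_j^*\ \text{ is 3-flat at }p_i\text{ for }j\in\{i,k\}.\tag{9}$$

**Step 3: Recovering the numerator.** Put $\phi_j=\pi_j^*/\pi_j\in[c,C]$, and let $j\in\{i,k\}$. Dividing (9) by $\pi_j$ shows that $\ell_j-\phi_j\ell_j^*$ is 3-flat at $p_i$. Since $\ell_j^*(p_i)=0$, its Taylor polynomial of degree one is $\ell_j-\phi_j(p_i)\ell_j^*$. Thus

$$\|\eta_j-\phi_j(p_i)\eta_j^*\|\preceq\xi.\tag{10}$$

Subtracting that polynomial shows that $(\phi_j-\phi_j(p_i))u_j$ is 3-flat. Here $u_j$ is a coordinate function centered at $p_i$, so multiplying by it only shifts Taylor coefficients. Hence $\phi_j-\phi_j(p_i)$ is 2-flat at $p_i$, and so is $\log\phi_j-\log\phi_j(p_i)$.

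The softmax denominators cancel in the ratio

$$\frac{\phi_k}{\phi_i}=\frac{w_iw_k^*}{w_i^*w_k}\,e^{v_i^\top z},\qquad v_i=(\theta_i-\theta_i^*)-(\theta_k-\theta_k^*).\tag{11}$$

It follows that the first and second derivatives of $v_i^\top z$ at $p_i$ are $\preceq\xi$. Let $\omega=p_i/\|p_i\|$, and let $\omega'\perp\omega$ be any unit vector. On the circle $x(t)=\|p_i\|(\omega\cos t+\omega'\sin t)$,

$$v_i^\top z(x(t))=\frac{\|p_i\|}{\|p_i\|+\tau_2}\big(v_i^\top\omega\cos t+v_i^\top\omega'\sin t\big).$$

The first derivative at $t=0$ controls $v_i^\top\omega'$, and the second controls $v_i^\top\omega$. Therefore $\|v_i\|\preceq\xi$.

Now shift all fitted logits so that $w_k=w_k^*$ and $\theta_k=\theta_k^*$. This changes neither the gates nor $L$. The weights stay in $[c,C]$ and the embeddings stay bounded.

Put $\zeta=\phi_k(p_1)\in[c,C]$. By (10) with $j=k$, we have $|\phi_k(p_i)-\zeta|\preceq\xi$ for all $i<k$. Evaluating (11) at $p_i$ then gives $|w_i\phi_i(p_i)-\zeta w_i^*|\preceq\xi$. Together with (10), this yields

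$$\|\theta_i-\theta_i^*\|+\|w_i\eta_i-\zeta w_i^*\eta_i^*\|\preceq\xi\qquad(i\in[k]).\tag{12}$$

**Step 4: Recovering the denominator.** Since $w_i(\ell_i)_+=(w_i\ell_i)_+$, inequality (12) gives $|g_GZ-\zeta g_{G_*}Z^*|\preceq\xi$ on $Q$. Consider the identity

$$g_{G_*}(Z-\zeta Z^*)=(g_{G_*}-g_G)Z+(g_GZ-\zeta g_{G_*}Z^*).$$

On $Q_+$ we have $g_{G_*}\ge1/30$ and $Z\le Ck$. Hence $\|Z-\zeta Z^*\|_{L^2(Q_+)}\preceq\xi$.

By (12), replacing each $\theta_i$ by $\theta_i^*$ changes $Z$ by an amount $\preceq\xi$. The definition of $\nu$ now gives

$$\max_i|w_i-\zeta w_i^*|\preceq\xi/\nu.$$

Combining this with (12), and taking $v_0=\log\zeta$ and $v=0$ in the loss, we find

$$L\le k^C\nu^{-1}(\epsilon+e^{-k^2}L).$$

For $k\ge k_0$ the coefficient of $L$ on the right is at most $1/2$. This proves the proposition. ∎

### B.2 Choice of the Embeddings

**Lemma 2.** *Let $k\ge k_0$, $1\le\Lambda\le(4dk^2)^m$, and $\theta_1^*,\dots,\theta_k^*\in\mathbb K$. Suppose there are polynomials $l_1,\dots,l_k$ of degree at most $m$ with $l_i(\theta_j^*)=\mathbf 1\{i=j\}$ and $\sup_{\mathbb K}|l_i|\le\Lambda$. Then $\nu\ge C^{-m}/(\Lambda\,m!)$.*

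*Proof.* Let $\|s\|_\infty=1$, and take $l=l_{i_0}$ for an index with $|s_{i_0}|=1$. Then

$$\Big|\sum_is_i\,l(\theta_i^*)\Big|=1.\tag{13}$$

Put $E(y)=\sum_is_ie^{\theta_i^{*\top}y}$. Let $T$ be its Taylor polynomial at $0$ of degree $(2d+2)m$. On the unit ball,

$$|E-T|\le ek/m!^{2d+2}.\tag{14}$$

Since $k\le(m+1)^d$ and $(m+1)^m\le e^mm!$, we have $\Lambda\le C^mm!^{2d}$. So for any fixed $C$, the error (14) is $o(C^{-m}/(\Lambda m!))$ as $k\to\infty$. It therefore suffices to prove $\|T\circ z\|_{L^2(Q_+)}\ge C^{-m}/(\Lambda m!)$.

*Case $\tau_1\tau_2>0$.* The ball $\mathbb K$ contains a cube, so by Lemma 4(a) the absolute coefficients of $l$ sum to at most $C^m\Lambda$. By (13), some multi-index with $|\alpha|\le m$ satisfies $|\sum_is_i(\theta_i^*)^\alpha|\ge C^{-m}/\Lambda$. The coefficient of $y^\alpha$ in $T$ is then at least $C^{-m}/(\Lambda m!)$ in absolute value.

As $\tau_2>0$, the map $z$ is a diffeomorphism near $Q_+$, and $z(Q_+)$ contains a fixed cube. Lemma 4(a) on that cube and a change of variables give the claim.

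*Case $\tau_1\tau_2=0$.* Here $\mathbb K=r_1\mathbb S^{d-1}$ with $r_1\in\{1/2,1\}$. The cube $Q_+$ contains a sector $\{\varrho\omega:\varrho\in J,\ \omega\in U\}$, where $J$ is an interval and $U$ is a spherical cap. Fix $\varrho\in J$, so that $z(\varrho\omega)=r_2\omega$ with $r_2\in[c,1]$.

For a spherical harmonic $Y_j$ of degree $j\le m$, the Funk–Hecke formula reads

$$\int_{\mathbb S^{d-1}} e^{r_1r_2\,\omega^\top\omega'}Y_j(\omega)\,d\omega=\gamma_jY_j(\omega'),\qquad \gamma_j=\Gamma(\tfrac d2)\sum_{q\ge0}\frac{(r_1r_2/2)^{j+2q}}{q!\,\Gamma(j+q+\frac d2)}\ge\frac{C^{-m}}{m!}.$$

Expand $l(r_1\omega)=\sum_{j\le m}Y_j(\omega)$, and put $\Psi=\sum_{j\le m}Y_j/\gamma_j$. By orthogonality, $\|\Psi\|_{L^2(\mathbb S^{d-1})}\le C^m\Lambda m!$. By (13), $|\int E(r_2\omega)\Psi(\omega)\,d\omega|=1$.

The Cauchy–Schwarz inequality and (14) give $\|T(r_2\,\cdot)\|_{L^2(\mathbb S^{d-1})}\ge C^{-m}/(\Lambda m!)$. Lemma 4(c) transfers this bound to $U$, with a larger $C$. Integrating over $\varrho\in J$ completes the proof. ∎

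### B.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The polynomials of degree at most $m$ on $\mathbb K$ form a space of dimension $N_m\ge k$. Choose Fekete points, that is, $N_m$ points of $\mathbb K$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $\mathbb K$.

Take any $k$ of these points as embeddings. Lemma 2 gives $\nu\ge C^{-m}/m!$, which exceeds $e^{-k^2/2}$ for $k\ge k_0$. Proposition 1 gives the inverse inequality, because any fixed power of $k$ is at most $C^m$.

The functions $g_G$, $G\in\mathcal E_k$, are bounded by $C$. In the supremum norm they are $C$-Lipschitz in the largest coordinate difference of their $k(2d+2)$ parameters. So they have a $1/n$-cover of logarithmic size at most $Ck\log n$. Lemma 5 gives

$$\mathbb E\|g_{\widehat G_n}-g_{G_*}\|^2_{L^2(\mu)}\le Ck\log(n)/n,$$

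and the risk bound follows.

For random embeddings, we use the inequality of Brudnyi and Ganzburg (1973). It states that if $\deg P\le m$ and $A$ is a subset of positive volume of a convex body $\mathbb K\subset\mathbb R^d$, then

$$\sup_{\mathbb K}|P|\le\big(4d\,\mathrm{vol}(\mathbb K)/\mathrm{vol}(A)\big)^m\sup_A|P|.$$

Condition on all embeddings except $\theta_i^*$. Since $k-1<N_m$, some $P$ of degree at most $m$ vanishes at all of them and has $\sup_{\mathbb K}|P|=1$. With $\Lambda=(4dk^2)^m$, the inequality gives $\mathbb P(|P(\theta_i^*)|\le1/\Lambda)\le k^{-2}$.

By a union bound, the hypothesis of Lemma 2 holds with probability at least $1-1/k$. On that event $\nu\ge C^{-m}/m!^{2d+1}$, and we conclude as before. ∎

**Proof of Corollary 1.** Put $j_n=\log n/(2\log\log n)$. If $j/j_n\to a\in[0,\infty)$, Stirling's formula gives $j!=n^{a/2+o(1)}$. Also $C^j=n^{o(1)}$.

For (a), apply (3) with $j=\lceil aj_n\rceil$ and $a>1$. Then $N_{j-1}/k\to a^D/\gamma$, and we let $a\downarrow1$.

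For (b), we have $m/j_n\to\gamma^{1/D}$ and $k=n^{o(1)}$. Substitute these into (2) and Theorem 2. ∎

## C Proof of the Temperature Bounds

The next lemma combines two known devices. We count the significant blocks of a softmax matrix using Minty's (1962) parametrization, in the spirit of Dudley (1974) and McCann et al. (2012). On each block we use a Taylor expansion, as in Greengard and Strain (1991) and Alman and Song (2023).

**Lemma 3.** *Let $\lambda,H\ge1$. Suppose that*

$$\Pi(a,b)=\exp\big(\lambda\,y_a^\top y_b'+f(a)+f'(b)\big)\le1$$

*for all $a,b$ in two index sets, where $y_a,y_b'$ lie in the unit ball of $\mathbb R^d$. Take $D=d$, or take $D=d-1$ if all $y_a$ are unit vectors. Then some matrix of rank at most $C(H(\lambda+H))^{D/2}$ approximates $\Pi$ entrywise within $e^{-H}$. Here $C$ depends only on $d$.*

*Proof.* After splitting the rows into at most $2d$ groups, we may write $y_a=\psi(t_a)$ with $t_a\in[-1,1]^D$. Here $\psi$ is the identity if $D=d$, and the radial projection of a face of the cube onto the sphere if $D=d-1$. The functions $\varphi_b=y_b'^\top\psi$ are holomorphic on a fixed complex neighborhood of $[-1,1]^D$, with uniformly bounded derivatives up to order two.

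Replace $\lambda$ by $\lambda+C_1H$, and shrink the $y_b'$ so that $\Pi$ is unchanged. For a large constant $C_1$, the scale $\delta=\sqrt{H/\lambda}$ is then small compared with that neighborhood.

**Step 1: Counting heavy blocks.** Call $(a,b)$ *heavy* if $\Pi(a,b)>e^{-H}$. Associate with it the point $(t,p)=(t_a,\nabla\varphi_b(t_a))$. For two heavy pairs,

$$\frac{\Pi(a,b)\,\Pi(a',b')}{\Pi(a,b')\,\Pi(a',b)}\ge e^{-2H}.$$

Taking logarithms gives

$$\varphi_b(t)-\varphi_b(t')+\varphi_{b'}(t')-\varphi_{b'}(t)\ge-2\delta^2.$$

By Taylor's theorem, $(p-p')^\top(t-t')+C_2\|t-t'\|^2\ge-2\delta^2$. With $q=p+C_2t$, this implies

$$\|t-t'\|^2+\|q-q'\|^2\le\|(t+q)-(t'+q')\|^2+4\delta^2.$$

The sums $t+q$ lie in a bounded subset of $\mathbb R^D$. Hence the points $(t,p)$ of all heavy pairs are covered by $C\delta^{-D}$ sets of diameter $C\delta$.

Partition $\mathbb R^D$ into cubes of side $\delta$. In each cube $I$ that meets $[-1,1]^D$, fix a point $t_I$ of the intersection. The product sets

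$$\{a:t_a\in I\}\times\{b:\nabla\varphi_b(t_I)\in I'\},$$

indexed by pairs of cubes, partition the matrix into blocks. Since $\|\nabla\varphi_b(t_I)-\nabla\varphi_b(t_a)\|\le C\delta$ on a block, at most $C\delta^{-D}$ blocks contain a heavy pair. Approximate all other blocks by zero.

**Step 2: Taylor expansion.** On a remaining block, fix $p_0\in I'$. The entry $\Pi(a,b)$ is the product of a positive row factor, a positive column factor, and $e^{\chi_b(t_a)}$, where

$$\chi_b(t)=\lambda\big[\varphi_b(t)-\varphi_b(t_I)-p_0^\top(t-t_I)\big].$$

For complex $t$ with $\|t-t_I\|\le2\sqrt D\,\delta$, we have $|\chi_b(t)|\le C_3\lambda\delta^2=C_3H$. By Cauchy's estimates, the Taylor polynomial of $e^{\chi_b}$ at $t_I$ of degree $M$ has relative error at most $e^{2C_3H}2^{-M}$ on $I$.

For $M=\lceil CH\rceil$, this relative error is at most $e^{-H}$. So is the absolute error in $\Pi$, because $\Pi\le1$. The approximating block has rank at most $(M+1)^D$. The total rank is therefore at most $C\delta^{-D}H^D=C(\lambda H)^{D/2}$, with the enlarged $\lambda$. ∎

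**Proof of Theorem 3.** (a) Apply Lemma 3 to the matrix $(\pi_i^*(x))$. Index its rows by experts if $\tau_1=0$, and by tokens otherwise. Every gate vector is then within $\ell^1$-distance $ke^{-H}\le\sigma/(B\sqrt n)$ of a subspace of dimension $N\le C(H(\lambda+H))^{D/2}$. With $C_d=2C$ we have $N\le k/2$, and Lemma 1 gives the claim.

(b) Put $\Delta=ck^{-1/D}$.

If $D=d$, choose $\Delta$-separated points $y_1,\dots,y_k$ whose $\Delta/4$-neighborhoods lie in $z(Q_+)$. Set $\theta_i^*=y_i$, $w_i^*=e^{-\lambda\|y_i\|^2/2}$ and $y(x)=z(x)$.

If $D=d-1$, choose such points in the cap $U$ from the proof of Lemma 2. Set $\theta_i^*=r_1y_i$, $w_i^*=1$ and $y(x)=x/\|x\|$.

In both cases, for $x\in Q_+$,

$$\pi_i^*(x)\propto\exp\big(-\lambda_x\|y(x)-y_i\|^2/2\big)\quad\text{with }\lambda_x\ge c\lambda.$$

If $\|y(x)-y_i\|\le\Delta/4$, then $\pi_j^*/\pi_i^*\le\exp(-c\lambda\|y_i-y_j\|^2)$ for $j\ne i$. By separation, these ratios sum to at most $1/3$ once $\lambda\Delta^2\ge C$. Thus $\pi_i^*\ge3/4$ on a set $A_i\subset Q_+$ of measure at least $c/k$.

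Let $s,s'$ index two members of the orbit, and let $i$ maximize $|s_i-s_i'|$. On $A_i$ we have $|(s-s')^\top\pi^*|\ge\|s-s'\|_\infty/2$ and $g_{G_*}\ge1/20$. The identity in (5) gives

$$\mathcal L_1(G_*^s,G_*^{s'})\le C\|s-s'\|_\infty\le C\sqrt k\,\|g_{G_*^s}-g_{G_*^{s'}}\|_{L^2(\mu)}.$$

The same identity shows that $s\mapsto g_{G_*^s}$ is $C$-Lipschitz between the supremum norms. Lemma 5, applied to least squares over the orbit, completes the proof. ∎

## D Auxiliary Results

**Lemma 4.** *Let $P$ be a polynomial of degree at most $M$ in $q\le d$ variables, where $M\ge1$.*

*(a) For a fixed cube $U$, the absolute values of the coefficients of $P$ sum to at most $C_U^M\|P\|_{L^2(U)}$.*

*(b) If $|\alpha|\le3$ and $\|y\|_\infty\le1+M^{-2}$, then $|\partial^\alpha P(y)|\le CM^C\|P\|_{L^2([-1,1]^q)}$.*

*(c) If $q=d$ and $U\subset\mathbb S^{d-1}$ is a fixed cap, then $\sup_{\mathbb S^{d-1}}|P|\le C_U^M\|P\|_{L^2(U)}$.*

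*Proof.* Expand $P$ in the orthonormal tensor Legendre basis of the cube. There are at most $(M+1)^q$ terms, and each coefficient is at most the $L^2$ norm of $P$.

For (a), the three-term recurrence shows that the absolute monomial coefficients of each basis polynomial sum to at most $C_U^M$.

For (b), the univariate orthonormal Legendre polynomials of degree at most $M$ are bounded by $\sqrt{M+1}$ on $[-1,1]$. By Markov's inequality, each derivative costs a factor of at most $M^2$. By Chebyshev's extremal inequality, enlarging the interval to $[-1-M^{-2},1+M^{-2}]$ costs a factor of at most $\cosh\sqrt2$.

For (c), rotate $U$ so that it is centered at the north pole, and put $\omega(y)=(2y,1-\|y\|^2)/(1+\|y\|^2)$ for $y\in\mathbb R^{d-1}$. Then $(1+\|y\|^2)^MP(\omega(y))$ is a polynomial of degree at most $2M$. By (a) on a small cube inside $\omega^{-1}(U)$, its absolute coefficients sum to at most $C_U^M\|P\|_{L^2(U)}$. Each of its monomials is at most $(1+\|y\|^2)^M$ in absolute value. This proves the bound away from the south pole, and continuity gives it there. ∎

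The last lemma is the well-specified case of Lemma 4 of Schmidt-Hieber (2020), after rescaling the domain and the noise.

**Lemma 5.** *Let $\mathcal F$ be a class of functions on $[-1,1]^d$ that are bounded by $F$. Suppose that it contains the true regression function and has a $1/n$-cover of size $\mathcal N\ge3$ in the supremum norm. Under $\mathcal N(0,\sigma^2)$ noise, the least squares estimator over $\mathcal F$ has expected squared $L^2(\mu)$ error at most $C_{F,\sigma}\log(\mathcal N)/n$.*
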